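\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Contraction methods are nearly instance-optimal for certified
optimization in analytic and Gevrey classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how close a contraction method can come to the best possible cost on
each individual objective. Fix a known convex symmetric class $\F$ of functions
on $\R^n$ described by Fourier decay of the type $\exp(-b\sigma^a)$. Examples
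are Gevrey classes, analytic classes and the unit ball of a Gaussian kernel.
For $f\in\frac12\F$, let $M$ be the least number of linear measurements, chosen
with full knowledge of $f$, that certify its minimum to accuracy $\epsilon$. We
prove that a contraction method, which samples only inside its current set and
then discards the samples, encloses all global minimizers in an
$\epsilon$-optimal set with $\mathcal{O}(M\log\log(1/\epsilon))$ exact
evaluations. Nothing is assumed about the level sets of $f$. On a cube, no
algorithm that certifies its answer from function values can improve the factor
$\log\log(1/\epsilon)$ in general. For $a\leqslant1$ we find the exact order of
the worst-case cost on a cube, given that a certificate of size $M$ exists. It
is $M\log(2+M^{-a/n}\log(1/\epsilon))$ for every $M$ from a constant up to
$\log^{n/a}(1/\epsilon)$. The main tool is a squaring law: on an arbitrary
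subset of the cube, a constant factor more measurements squares any
sufficiently small recovery error. Constants depend on the class and the
dimension. Power-law Fourier decay is not covered.
\end{abstract}

\section{Introduction}
\label{s1}

Let $\Omega$ be a nonempty compact subset of $Q=[0,1]^n$, and let $f$ be a
continuous function with minimum $f^*$ and set of minimizers $X^*$ on $\Omega$.
We study the problem
\begin{equation}\label{eq:P}
\min_{x\in\Omega}f(x)
\end{equation}
when values of $f$ are exact but expensive. The cost of a method is the number
of evaluations it makes. The method knows in advance only that $f$ belongs to a
class $\F$.

\citet{LX} proposed to solve \eqref{eq:P} by \emph{contraction}. One fits a
model to samples taken in the current set $D^{(k)}$, keeps the part
$D^{(k+1)}$ where the model is low, and drops the samples outside it. They state
a cost of $\mathcal{O}(\log(1/\epsilon))$ under conditions on the Fourier tail
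and on the percentiles of $f$. They argue that dropping samples loses little,
and they ask for a contraction rule that is optimally efficient across different
problems. They also ask which problems are intrinsically hard.

The following benchmark makes these questions precise for a single objective.

\begin{defn}[Certificates]\label{def:cert}
An \emph{$\epsilon$-certificate} for $f\in\F$ is a nonempty finite list of real
linear functionals on the span of $\F$ with the following property: every
$g\in\F$ that gives the same values as $f$ satisfies
$\min_\Omega g\geqslant f^*-\epsilon$. The least length of such a list is
denoted by $M(f,\epsilon)$.

An algorithm is \emph{certifying} if it stops only by returning an evaluated
point $\hat x\in\Omega$ such that $g(\hat x)\leqslant\min_\Omega g+\epsilon$ for
every $g\in\F$ consistent with its observations.
\end{defn}

The observations of a certifying algorithm form a certificate, because
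$g(\hat x)=f(\hat x)\geqslant f^*$. So it needs at least $M(f,\epsilon)$
observations on $f$. This holds even if it was designed for this particular $f$
and may ask for derivatives, integrals, or values outside $\Omega$.

We show that for the classes of Assumption~\ref{ass} below, and for
$f\in\frac12\F$, one contraction method comes within a factor
$\mathcal{O}(\log\log(1/\epsilon))$ of this benchmark. There are two obstacles.
First, a contraction set can be thin, singular or badly disconnected, so its
volume does not tell how many samples it needs. Second, an analytic class
contains no bump functions, so a sample anywhere carries information about $f$
everywhere. We therefore avoid estimating the number of samples geometrically,
and compare it directly with the size of an unknown certificate.

\subsection{Related Work}

\textbf{Certified optimization.} For Lipschitz functions of one variable,
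\citet{HJL} compared Piyavskii's algorithm with the smallest certificate.
\citet{BCG} characterized the certified cost of each Lipschitz function in any
dimension up to a logarithmic factor, which \citet{Zhao} removed. These lower
bounds, like our comparison, use some slack between $f$ and the boundary of the
class. \citet{WBS} obtained local minimax rates for finite smoothness with
noise. Such results rest on localized perturbations, which are not available in
analytic classes.

\textbf{Bayesian optimization.} The noise-free guarantees of \citet{Bull} and
\citet{Iwazaki} are uniform over a ball of a reproducing-kernel Hilbert space
(RKHS). \citet{dFSZ} proved fast convergence of a shrinking scheme under
nondegeneracy conditions at the optimum. Domain shrinking is also used by
\citet{SVZ}, and batches of maximal variance followed by elimination are used by
\citet{LS}. Our method belongs to this family. Our contribution is its
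comparison with $M(f,\epsilon)$.

\textbf{Greedy sampling and widths.} Our sampling rule is the P-greedy rule of
\citet{DSW}. \citet{DPW} bounded the error of greedy selection by means of
widths, in general with the loss of a square root. We use their determinant
argument in Lemma~\ref{lem:greedy}, for the independent sequences of
\citet{RVR}. Sharper comparisons between sampling and Gelfand widths in an RKHS
are due to \citet{NPU} and \citet{NU}. Those results compare two kinds of
information. The squaring law compares the widths of one set at two different
accuracies. It was suggested by the bounds for colengths of powers of ideals
that go back to \citet{Lech}, but its proof is a trace estimate.

\textbf{Optimal order of iterations.} In root finding, one more evaluation can
be expected to multiply the number of correct digits by at most a constant
\citep{BWW,KT}. Our lower bound uses this idea at each of many minimizers. The
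additional work is to show that these costs add up in an analytic class.

\subsection{Contributions}

Let $\F$ satisfy Assumption~\ref{ass} with exponent $a$, and write
$\lambda=\log(1/\epsilon)$ and $\alpha=\min(a,1)$.
\begin{enumerate}
\item If $N$ linear measurements determine the members of $\F$ on a set
$D\subset Q$ to a sufficiently small accuracy $\delta$, then $CN$ measurements
determine them to accuracy $\delta^2$. The constant $C$ does not depend on $D$
(Theorem~\ref{thm:square}).
\item For every $f\in\frac12\F$ with $M(f,\epsilon)\leqslant M$, the contraction
method makes $\lceil\log_2\lambda\rceil$ contractions, each with
$\mathcal{O}(M)$ samples, at a total cost of
\[
\mathcal{O}\big(M\log(2+\lambda M^{-\alpha/n})\big)
\]
(Theorem~\ref{thm:upper}). The same total bound holds for the lower confidence
bound rule with a valid norm bound (Corollary~\ref{cor:lcb}).
\item For $\Omega=Q$ and $a\leqslant1$, this order is optimal among certifying
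algorithms that use function values, for every $M$ from a constant up to
$\lambda^{n/a}$. For $a>1$ we prove optimality only for constant $M$
(Theorem~\ref{thm:lower}).
\item For a fixed real-analytic $f\in\frac12\F$ on $Q$, the cost is
$\mathcal{O}(\log\lambda)$ if $X^*$ is finite. If $d=\dim X^*\geqslant1$ and
$a\leqslant1$, the optimal certified cost has exact order $\lambda^{d/a}$
(Theorem~\ref{thm:cat}).
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{s2} describes the classes and the method. Section~\ref{s3} proves
the squaring law and the sampling lemmas. Section~\ref{s4} derives the upper
bounds and sorts analytic problems by their cost. Section~\ref{s5} proves the
lower bound, and Section~\ref{s6} concludes.

\section{Framework}
\label{s2}

Throughout, $|x|=\max_i|x_i|$, $0<\epsilon\leqslant e^{-2}$,
$\lambda=\log(1/\epsilon)$, and
\[
E(\delta)=\{x\in\Omega:f(x)\leqslant f^*+\delta\}.
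\]

\begin{assum}[Rapidly decaying spectrum]\label{ass}
The class $\F$ is a convex set of real functions on $\R^n$. It satisfies
$\F=-\F$ and is closed under uniform convergence. There are $a,b_1,b_2>0$ and
$B\geqslant1$ such that:
\begin{enumerate}
\item[(i)] every $h\in\F$ has the form $h(x)=\int e^{\ii t\cdot x}\ud\hat h(t)$,
where the complex measure $\hat h$ has total variation at most
$Be^{-b_1\sigma^a}$ on $\{|t|\geqslant\sigma\}$, for all $\sigma\geqslant0$;
\item[(ii)] for all $\sigma\geqslant1$, the class contains every continuous real
$h$ with spectrum in $\{|t|\leqslant\sigma\}$ and
$\|h\|_{L_2}\leqslant B^{-1}e^{-b_2\sigma^a}$.
\end{enumerate}
\end{assum}

\begin{rem}
The set of all real functions that obey the tail bound in (i) is such a class.
It is a Gevrey class for $a<1$ and an analytic class for $a=1$. Another example
is the unit ball of a stationary kernel whose spectral density lies between
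positive multiples of $e^{-b'|t|^a}$ and $e^{-b|t|^a}$, with $b,b'>0$. This
includes the Gaussian kernel, with $a=2$, and the kernels
$(1+\|x-y\|_2^2)^{-s}$ for $s>n/2$, with $a=1$.
\end{rem}

Assumption~\ref{ass} is in force from now on, and $\alpha=\min(a,1)$. Unless
stated otherwise, $c,C,C',\dots$ are positive constants that depend only on
$n,a,b_1,b_2,B$. By (i), members of $\F$ are bounded by $B$, and $\F$ is bounded
in $C^r$ for every $r$.

\subsection{Method}

For a finite set $X$, define the power function
\[
p_X(x)=\sup\{h(x):h\in\F,\ h|_X=0\}.
\]
It is continuous, and it decreases as $X$ grows. Two members of $\F$ that agree
on $X$ differ by at most $2p_X$, since half their difference lies in $\F$. For
the unit ball of an RKHS, $p_X$ is the posterior standard deviation.

\begin{defn}\label{def:method}
Let $\delta_k=\exp(-2^k)$ and $D^{(0)}=\Omega$. Contraction $k=0,1,\dots$ has
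three steps.
\begin{enumerate}
\item Start with $X=\varnothing$. While $\max_{D^{(k)}}p_X>\delta_{k+1}/8$, add
to $X$ a point of $D^{(k)}$ where this maximum is attained. Call the result
$X^{(k)}$.
\item Evaluate $f$ on $X^{(k)}$. Choose, by a fixed rule, a model
$\mathcal{A}^{(k)}f\in\F$ with these values.
\item Set $D^{(k+1)}=\big\{x\in D^{(k)}:\mathcal{A}^{(k)}f(x)\leqslant
\min_{D^{(k)}}\mathcal{A}^{(k)}f+\delta_{k+1}/2\big\}$.
\end{enumerate}
\end{defn}

\begin{rem}
The loop in the first step terminates by Lemma~\ref{lem:greedy}. For an RKHS
ball the model can be the kernel interpolant. The evaluations of one contraction
can be made in parallel, and earlier samples enter only through the set
$D^{(k)}$.
\end{rem}

\subsection{Convergence}

\begin{thm}[Convergence]\label{thm:conv}
For every $f\in\F$ and $k\geqslant1$, we have
$X^*\subset D^{(k)}\subset E(\delta_k)$.
\end{thm}
\begin{proof}
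Suppose $X^*\subset D^{(k)}$, which is true for $k=0$. On $D^{(k)}$ the model
differs from $f$ by at most $2p_{X^{(k)}}\leqslant\delta_{k+1}/4$. So its
minimum there is within $\delta_{k+1}/4$ of $f^*$. At a point of $X^*$ the model
is at most $f^*+\delta_{k+1}/4$, so that point is kept. At any kept point the
model is at most $f^*+3\delta_{k+1}/4$, so $f\leqslant f^*+\delta_{k+1}$ there.
\end{proof}

To reach accuracy $\epsilon$ we make $K=\lceil\log_2\lambda\rceil$ contractions,
then evaluate and return a point of $D^{(K)}$. This algorithm is certifying,
because Theorem~\ref{thm:conv} applies to every member of $\F$ that produces the
same data.

\section{Lemmas related to recovery on arbitrary sets}
\label{s3}

For $D\subset Q$, let $N(D,\delta)$ be the least $N\geqslant1$ for which there
are $N$ real linear functionals on the span of $\F$ such that every $h\in\F$
annihilated by them satisfies $|h|\leqslant\delta$ on $D$. A certificate bounds
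this number on every sublevel set.

\begin{lem}\label{lem:cert}
If $f\in\frac12\F$ and $\delta\geqslant0$, then
$N(E(\delta),2\delta+2\epsilon)\leqslant M(f,\epsilon)$.
\end{lem}
\begin{proof}
Let $h\in\F$ be annihilated by a certificate. Both functions $f\pm h/2$ lie in
$\F$ and give the same data as $f$. Hence $|h|\leqslant2(f-f^*+\epsilon)$ on
$\Omega$.
\end{proof}

For $\delta\geqslant\epsilon$, this gives an accuracy of order $\delta$ on a set
where $f$ varies by at most $\delta$. That is not enough to contract the set at
all. We now show that much higher accuracy costs only a constant factor more.

\subsection{A product lemma}

Let $w$ be a probability density on $\R^n$, and let $e_x(t)=e^{\ii t\cdot x}$.
For $D\subset\R^n$, denote by $\nu_w(D,\eta)$ the least dimension of a subspace
$V$ of the complex space $L_2(w)$ with $\dist(e_x,V)\leqslant\eta$ for all
$x\in D$. If $w'\leqslant Aw$, the natural map $L_2(w)\to L_2(w')$ has norm at
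most $\sqrt A$, so
\begin{equation}\label{eq:compare}
\nu_{w'}(D,\sqrt A\,\eta)\leqslant\nu_w(D,\eta).
\end{equation}
With the convention $0/0=0$, define
\[
\kappa(w)=\operatorname*{ess\,sup}_s\int\frac{w(s)w(t)}{(w*w)(s+t)}\ud t .
\]

\begin{lem}\label{lem:product}
If $\kappa(w)<\infty$, then for every $D\subset\R^n$ and $\eta>0$,
\[
\nu_{w*w}(D,\sqrt2\,\eta^2)\leqslant4\kappa(w)\,\nu_w(D,\eta).
\]
\end{lem}
\begin{proof}
We may assume that $N=\nu_w(D,\eta)$ is finite. Let $P$ be the orthogonal
projection onto a corresponding subspace, and let $P^\perp=I-P$. The map
\[
U:L_2(w*w)\to L_2(w)\otimes L_2(w),\qquad(U\psi)(s,t)=\psi(s+t),
\]
is an isometry, and $Ue_x=e_x\otimes e_x$. Put
$R=U^*(I-P^\perp\otimes P^\perp)U$. Then $0\leqslant R\leqslant I$, and
\begin{equation}\label{eq:R}
\langle(I-R)e_x,e_x\rangle=\|P^\perp e_x\|^4\leqslant\eta^4
\qquad(x\in D).
\end{equation}

We bound the trace of $R$. Let $P_\varphi$ be the projection onto a unit vector
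$\varphi\in L_2(w)$. Then $U^*(P_\varphi\otimes I)U=T^*T$, where
$T:L_2(w*w)\to L_2(w)$ is given by
\[
(T\psi)(t)=\int\psi(s+t)\overline{\varphi(s)}w(s)\ud s .
\]
With respect to the measure $(w*w)(u)\ud u$, the integral kernel of $T$ is
$\overline{\varphi(u-t)}w(u-t)/(w*w)(u)$. Therefore
\[
\tr T^*T=\iint|\varphi(s)|^2w(s)\,\frac{w(s)w(t)}{(w*w)(s+t)}\ud t\ud s
\leqslant\kappa(w).
\]
The same bound holds with the two factors exchanged. Since
$I-P^\perp\otimes P^\perp\leqslant P\otimes I+I\otimes P$, summing over an
orthonormal basis of the range of $P$ gives $\tr R\leqslant2\kappa(w)N$.

Let $V'$ be spanned by the eigenvectors of $R$ with eigenvalue at least $1/2$.
Then $\dim V'\leqslant4\kappa(w)N$. The operator $I-R$ is nonnegative, leaves
$V'$ invariant, and is at least $1/2$ on its orthogonal complement. So
\eqref{eq:R} gives $\dist(e_x,V')^2\leqslant2\eta^4$.
\end{proof}

\begin{rem}
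For a Gaussian density, $\kappa(w)=2^n$ and $w\leqslant2^{n/2}w*w$. So the
Gaussian kernel satisfies, on every set and for every length scale,
\[
\nu_w\big(D,2^{(n+2)/4}\eta^2\big)\leqslant2^{n+2}\,\nu_w(D,\eta).
\]
\end{rem}

For general classes we use the compactly supported densities
\[
w_\sigma(t)=\prod_{i=1}^n\sigma^{-1}(1-|t_i|/\sigma)_+ ,
\]
and we write $\nu_\sigma$ for $\nu_{w_\sigma}$. We also fix the window
\[
\chi(x)=\int e^{\ii t\cdot x}w_1(t)\ud t
=\prod_{i=1}^n\Big(\frac{\sin(x_i/2)}{x_i/2}\Big)^2 .
\]
It is nonnegative, belongs to $L_2(\R^n)$, and is at least $0.9^n$ on $Q$.

\begin{lem}\label{lem:band}
There is $\eta_n\in(0,1)$, depending only on $n$, with the following property.
Let $j\geqslant0$ be an integer and $\mu=(3/2)^j$. For all $D\subset\R^n$,
$\sigma>0$ and $0<\eta\leqslant\eta_n$,
\[
\nu_{\mu\sigma}(D,\eta^\mu)\leqslant(4\cdot12^n)^j\,\nu_\sigma(D,\eta).
\]
\end{lem}
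\begin{proof}
First let $n=1$ and $w=w_1$. Then
\[
(w*w)(u)=\tfrac16\big[(2-|u|)_+^3-4(1-|u|)_+^3\big]
\geqslant\tfrac1{12}(2-|u|)_+^3 .
\]
In particular $w*w\geqslant1/96$ on $[-3/2,3/2]$, so
$w_{3/2}\leqslant64\,w*w$. For $|s|,|t|<1$, put $y=1-|s|$ and $z=1-|t|$. Then
$2-|s+t|\geqslant y+z$, and so
\[
\kappa(w)\leqslant\sup_{y>0}24\int_0^\infty\frac{yz}{(y+z)^3}\ud z=12 .
\]
Taking products and rescaling, we get $\kappa(w_\sigma)\leqslant12^n$ and
$w_{3\sigma/2}\leqslant64^nw_\sigma*w_\sigma$ in dimension $n$.
Lemma~\ref{lem:product} and \eqref{eq:compare} now give
\[
\nu_{3\sigma/2}(D,\sqrt2\,8^n\eta^2)\leqslant4\cdot12^n\nu_\sigma(D,\eta).
\]
Choose $\eta_n$ so that $\sqrt2\,8^n\eta^2\leqslant\eta^{3/2}$ for
$\eta\leqslant\eta_n$, and iterate.
\end{proof}

\subsection{The squaring law}

\begin{thm}[Squaring law]\label{thm:square}
There are constants $C$ and $\delta_*>0$ such that, for every $D\subset Q$ and
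$0<\delta\leqslant\delta_*$,
\[
N(D,\delta^2)\leqslant C\,N(D,\delta).
\]
\end{thm}
\begin{proof}
All estimates below hold once $\delta$ is smaller than a constant. Let
$N=N(D,\delta)$, and define $\sigma$ by $e^{-b_2\sigma^a}=\delta^{1/4}$. We may
assume $\sigma\geqslant1$.

\emph{From $\F$ to bandlimited functions.} For a unit vector
$\varphi\in L_2(w_\sigma)$, the function $h_\varphi(x)=\langle e_x,\varphi\rangle$
has spectrum in $\{|t|\leqslant\sigma\}$ and $L_2$ norm at most $(2\pi)^{n/2}$.
By Assumption~\ref{ass}(ii), the real and imaginary parts of
$\delta^{1/3}h_\varphi$ lie in $\F$.

Extend the $N$ functionals complex-linearly. The vectors $\varphi$ for which
they annihilate $h_\varphi$ form a subspace $Z$ of codimension at most $N$. For
a unit vector in $Z$, both the real and the imaginary part of $h_\varphi$ are
annihilated, so $|h_\varphi|\leqslant2\delta^{2/3}\leqslant\delta^{1/2}$ on $D$.
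Taking $V=Z^\perp$ gives $\nu_\sigma(D,\delta^{1/2})\leqslant N$.

\emph{Amplification.} Fix a constant $\mu=(3/2)^j$ with $\mu\geqslant6$ and
$b_1(\mu/4)^a\geqslant12b_2$. By Lemma~\ref{lem:band}, there is a subspace
$V'\subset L_2(w_{\mu\sigma})$ of dimension at most $CN$ with
$\dist(e_x,V')\leqslant\delta^3$ for $x\in D$.

\emph{Back to $\F$.} Given $h\in\F$, let $h_0$ be obtained by restricting
$\hat h$ to $\{|t|<\mu\sigma/4\}$. Assumption~\ref{ass}(i) gives
$|h-h_0|\leqslant B\delta^3$. Moreover
\[
\chi(x)h_0(x)=\int e^{\ii t\cdot x}\psi(t)\ud t,\qquad\psi=w_1*\hat h_0 .
\]
Here $\|\psi\|_{L_2}\leqslant B$, and $\psi$ is supported in
$\{|t|\leqslant\mu\sigma/2\}$, where $w_{\mu\sigma}\geqslant(2\mu\sigma)^{-n}$.
Thus $\chi(x)h_0(x)=\langle e_x,\varphi\rangle$ in $L_2(w_{\mu\sigma})$, with
$\varphi=\overline\psi/w_{\mu\sigma}$ and
$\|\varphi\|\leqslant B(2\mu\sigma)^{n/2}$.

The vector $\varphi$ depends real-linearly on $h$. So the condition
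$\varphi\perp V'$ consists of $2\dim V'$ real linear conditions on $h$. When
they hold,
\[
|h|\leqslant B\delta^3+0.9^{-n}B(2\mu\sigma)^{n/2}\delta^3\leqslant\delta^2
\qquad\text{on }D,
\]
because $\sigma$ grows only like a power of $\log(1/\delta)$.
\end{proof}

\begin{rem}\label{rem:power}
Iterating a squaring law bounds $N(Q,\delta)$ by a power of $\log(1/\delta)$. So
no such law holds for classes of finite smoothness, where $N(Q,\delta)$ grows
like a power of $1/\delta$.
\end{rem}

\subsection{Grids and greedy samples}

The first lemma is a standard estimate for Chebyshev grids.

\begin{lem}\label{lem:grid}
Let $\phi$ be a real-analytic map from a neighborhood of $[0,1]^d$ to $\R^n$,
and let $S=\phi([0,1]^d)$. For every integer $m\geqslant1$ there is $X\subset S$
with at most $m^d$ points such that $p_X\leqslant Ce^{-cm^\alpha}$ on $S$. Here
the constants also depend on $\phi$. In particular,
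\begin{equation}\label{eq:cube}
N(Q,\delta)\leqslant C\log^{n/\alpha}(1/\delta)\qquad(0<\delta\leqslant1/e).
\end{equation}
\end{lem}
\begin{proof}
Let $I_m$ be tensor interpolation at $m$ Chebyshev nodes in each variable, and
let $X$ be the image of the nodes. The uniform operator norm of $I_m$ is at most
$Cm^d$. The function $e^{\ii t\cdot\phi}$ is holomorphic and bounded by
$e^{C|t|}$ on a fixed complex neighborhood of the cube. So its interpolation
error is at most $Ce^{C|t|-cm}$.

For a small $c'$ and $|t|<c'm$, this error is at most $Ce^{-cm/2}$. For the
remaining $t$ we bound it by $1+Cm^d$. If $h\in\F$ vanishes on $X$, then
$I_m(h\circ\phi)=0$. Integrating against $\hat h$ gives
\[
|h\circ\phi|\leqslant Ce^{-cm/2}+Cm^de^{-b_1(c'm)^a}.
\]
This proves the first claim. For \eqref{eq:cube}, take $\phi$ to be the
identity.
\end{proof}

Call a sequence $x_1,x_2,\dots$ \emph{$\gamma$-independent} if
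$p_{\{x_1,\dots,x_{i-1}\}}(x_i)>\gamma$ for every $i$.

\begin{lem}\label{lem:greedy}
Let $D\subset Q$ and $0<\delta\leqslant1/e$. Every $(\delta^2/8)$-independent
sequence in $D$ has length at most $C\,N(D,4\delta)$.
\end{lem}
\begin{proof}
First let $\delta$ be small, and put $N=N(D,\delta^8)$. Since
$(4\delta)^{16}\leqslant\delta^8$, four applications of
Theorem~\ref{thm:square} give $N\leqslant C\,N(D,4\delta)$.

Suppose the sequence has $2N$ terms. Choose $h_i\in\F$ with
$h_i(x_i)>\delta^2/8$ and $h_i(x_j)=0$ for $j<i$. The matrix $A$ with entries
$A_{ji}=h_i(x_j)$ is triangular, and its spectral norm is at most $2NB$.

Consider the vectors $\xi\in\R^{2N}$ for which $\sum_i\xi_ih_i$ is annihilated
by the functionals defining $N$. They form a subspace of dimension at least $N$.
Since $\sum_i\xi_ih_i\in\|\xi\|_1\F$, they satisfy
$\|A\xi\|_2\leqslant2N\delta^8\|\xi\|_2$. So at least $N$ singular values of $A$
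are at most $2N\delta^8$, and
\[
(\delta^2/8)^{2N}<|\det A|\leqslant(2N)^{2N}(B\delta^8)^N .
\]
Hence $1<16\sqrt B\,N\delta^2$. This contradicts \eqref{eq:cube} when $\delta$
is at most a suitable constant $\delta'$.

If $\delta>\delta'$, the sequence is $(\delta'^2/8)$-independent in $Q$. By the
case just proved, its length is bounded by a constant.
\end{proof}

\section{Complexity of contraction}
\label{s4}

\subsection{Comparison with the smallest certificate}

\begin{thm}[Upper bound]\label{thm:upper}
Let $\Omega\subset Q$ be compact and nonempty, let $f\in\frac12\F$, and suppose
that $M(f,\epsilon)\leqslant M$. After $K=\lceil\log_2\lambda\rceil$
contractions, the method of Definition~\ref{def:method} satisfies
$X^*\subset D^{(K)}\subset E(\epsilon)$. Each contraction uses at most $CM$
evaluations. The total number of evaluations is at most
\begin{equation}\label{eq:upper}
CM\log\Big(2+\frac{\lambda}{M^{\alpha/n}}\Big)
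\leqslant C'M\log\log\frac1\epsilon .
\end{equation}
\end{thm}
\begin{proof}
The inclusions follow from Theorem~\ref{thm:conv}. The points of $X^{(k)}$ form
a $(\delta_k^2/8)$-independent sequence in $D^{(k)}$. For $k=0$, their number is
at most a constant, by Lemma~\ref{lem:greedy} and \eqref{eq:cube}.

For $1\leqslant k<K$ we have $D^{(k)}\subset E(\delta_k)$ and
$\delta_k>\epsilon$. Lemma~\ref{lem:greedy}, Lemma~\ref{lem:cert} and
\eqref{eq:cube} give
\begin{equation}\label{eq:step}
\#X^{(k)}\leqslant C\,N(E(\delta_k),4\delta_k)
\leqslant C'\min\big(M,2^{kn/\alpha}\big).
\end{equation}
The minima with $2^{kn/\alpha}\leqslant M$ form a geometric series with sum at
most $2M$. The other indices satisfy $M^{\alpha/n}<2^k<\lambda$. There are at
most $C\log(2+\lambda M^{-\alpha/n})$ of them, which proves \eqref{eq:upper}.
\end{proof}

\begin{rem}
The method is not told $M$. The factor $\frac12$ can be replaced by any fixed
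$\theta<1$, with constants that depend on $\theta$: use $f\pm(1-\theta)h$ in
Lemma~\ref{lem:cert}, and absorb the loss by Theorem~\ref{thm:square}.
\end{rem}

\subsection{The lower confidence bound rule}

The same count applies to a method that never forms a contraction set. At step
$t$, let $X=\{x_1,\dots,x_{t-1}\}$. Let $\ell_t$ be a continuous function such
that
\[
g-2p_X\leqslant\ell_t\leqslant g\quad\text{on }\Omega
\]
for every $g\in\F$ that agrees with $f$ on $X$. One choice is the lower envelope
of these $g$, as in Piyavskii's method. For the unit ball of an RKHS, another is
the posterior mean minus the posterior standard deviation. The rule evaluates
$f$ at a minimizer $x_t$ of $\ell_t$ on $\Omega$. It stops and returns $x_t$
when $f(x_t)-\ell_t(x_t)\leqslant\epsilon$.

\begin{cor}\label{cor:lcb}
This rule is certifying. Under the hypotheses of Theorem~\ref{thm:upper}, its
number of evaluations satisfies the bound \eqref{eq:upper}.
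\end{cor}
\begin{proof}
Every consistent $g$ satisfies $\min_\Omega g\geqslant\ell_t(x_t)$, so the rule
is certifying. The gap $\Delta_t=f(x_t)-\ell_t(x_t)$ satisfies
$f(x_t)-f^*\leqslant\Delta_t\leqslant2p_X(x_t)$.

The points with $\Delta_t>\delta_1$ form a $(\delta_0^2/8)$-independent
sequence, so their number is at most a constant. Every other point before the
last has $\delta_{k+1}<\Delta_t\leqslant\delta_k$ for some $1\leqslant k<K$. For
each $k$, these points form a $(\delta_k^2/8)$-independent sequence in
$E(\delta_k)$. So they obey the bound \eqref{eq:step}, and we sum as before.
\end{proof}

\subsection{Categories of analytic problems}

For a fixed analytic objective, the cost is governed by the dimension of the set
of minimizers. We use two facts from \citet[Theorems 0.1 and 6.4]{BM}. Let $f$
be real-analytic near $\Omega=Q$, and let $d=\dim X^*$.
\begin{itemize}
\item By the uniformization theorem, the compact semianalytic set $X^*$ is the
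image of a compact real-analytic manifold of dimension $d$ under an analytic
map. Hence it is a finite union of sets $\phi([0,1]^d)$ as in
Lemma~\ref{lem:grid}.
\item By the {\L}ojasiewicz inequality, there are $C_f$ and $\theta\in(0,1]$
such that $\dist(x,X^*)\leqslant C_f(f(x)-f^*)^\theta$ on $Q$.
\end{itemize}

\begin{thm}[Categories]\label{thm:cat}
Let $\Omega=Q$, and let $f\in\frac12\F$ be real-analytic near $Q$, which is
automatic for $a\geqslant1$. Put $d=\dim X^*$. As $\epsilon\to0$, the following
hold with constants that may depend on $f$.
\begin{enumerate}
\item[(i)] If $d=0$, the contraction method uses $\mathcal{O}(\log\lambda)$
evaluations.
\item[(ii)] If $d\geqslant1$ and $a\leqslant1$, it uses
$\mathcal{O}(\lambda^{d/a})$ evaluations, and
$M(f,\epsilon)\geqslant c\lambda^{d/a}$.
\end{enumerate}
In particular, for $a=1$, the minimum can be certified with
$\mathcal{O}(\log(1/\epsilon))$ evaluations if and only if $d\leqslant1$.
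\end{thm}
\begin{proof}
Let $\delta$ be small. By Lemma~\ref{lem:grid}, there is a set $X$ of at most
$C\log^{d/\alpha}(1/\delta)$ points with $p_X\leqslant\delta$ on $X^*$. The
members of $\F$ share a Lipschitz constant, so
$p_X\leqslant\delta+C\delta^\theta\leqslant\delta^{\theta/2}$ on $E(\delta)$.
Applying Theorem~\ref{thm:square} $\lceil\log_2(2/\theta)\rceil$ times gives
\[
N(E(\delta),\delta)\leqslant C\log^{d/\alpha}(1/\delta).
\]
By the first inequality in \eqref{eq:step}, contraction $k$ costs
$\mathcal{O}(2^{kd/\alpha})$. Summing over $k<K$ gives both upper bounds.

Now let $d\geqslant1$. The set $X^*$ contains a $d$-dimensional analytic
submanifold. So its projection onto some $d$ coordinates contains a cube, say of
side $r$. Consider the real trigonometric polynomials in these coordinates with
period $r$ and degree at most $m$ in each. They form a space of dimension
$(2m+1)^d$.

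Take $m=\lceil M(f,\epsilon)^{1/d}\rceil$. Then one such polynomial $q$, with
$\|q\|_\infty=1$, has $\chi q$ annihilated by a smallest certificate.
Assumption~\ref{ass}(ii) gives $e^{-Cm^a}\chi q\in\F$, and
$\max_{X^*}|\chi q|\geqslant0.9^n$. The proof of Lemma~\ref{lem:cert} then shows
that $0.9^ne^{-Cm^a}\leqslant2\epsilon$. Hence $m\geqslant c\lambda^{1/a}$, as
required.
\end{proof}

\section{The cost of finding a certificate}
\label{s5}

We now show that the extra factor in \eqref{eq:upper} is necessary. The
algorithms in this section may evaluate $f$ anywhere in $\R^n$, keep all their
samples, know $M$, and make random choices. Their rules are assumed measurable.
They must be certifying for every outcome of the random choices.

\begin{thm}[Lower bound]\label{thm:lower}
Let $\Omega=Q$. There are constants $c$ and $M_0$ such that the following hold
for every $\epsilon\leqslant e^{-2}$ and every certifying algorithm that uses
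function values.
\begin{enumerate}
\item[(i)] For every $a>0$, there is $f\in\frac12\F$ with
$M(f,\epsilon)\leqslant M_0$ on which the algorithm makes at least
$c\log\lambda$ evaluations with probability at least $1/2$.
\item[(ii)] If $a\leqslant1$ and $M_0\leqslant M\leqslant\lambda^{n/a}$, there
is $f\in\frac12\F$ with $M(f,\epsilon)\leqslant M$ on which the algorithm makes
at least
\[
cM\log\Big(2+\frac{\lambda}{M^{a/n}}\Big)
\]
evaluations with probability at least $1/2$.
\end{enumerate}
In both cases the certificate can be taken to consist of function values.
\end{thm}

\begin{rem}
For $a\leqslant1$, every $f\in\F$ has a certificate of size $C\lambda^{n/a}$, by
Lemma~\ref{lem:grid}. So, up to constants, (ii) covers the whole range of $M$,
and it matches Theorem~\ref{thm:upper} there.
\end{rem}

The hard objectives have about $M$ wells of equal depth, each displaced slightly
at random. A certificate needs only a bounded number of values per well. An
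algorithm must first locate the wells.

\subsection{Periodic functions}

Periodic functions below are real and have period $1$ in each variable. For
points of the torus $\R^n/\mathbb{Z}^n$, $|x-y|$ denotes the induced distance.
For $v=\sum_{j\in\mathbb{Z}^n}\hat v_je^{2\pi\ii j\cdot x}$, put
\[
\|v\|_W=\sum_j|\hat v_j|e^{b|j|^a},\qquad
\|v\|_H^2=\sum_j|\hat v_j|^2e^{4b|j|^a}.
\]
Then $\|v\|_{C^1}\leqslant C\|v\|_W\leqslant C'\|v\|_H$. We fix the constant $b$
so large that
\begin{equation}\label{eq:member}
\chi vv'\in C\|v\|_W\|v'\|_W\,\F .
\end{equation}
To see that this is possible, expand $vv'$ and take real parts. After
multiplication by $\chi$, the term with indices $j,l$ has spectrum in
$\{|t|\leqslant2\pi(|j|+|l|)+1\}$ and $L_2$ norm at most
$C|\hat v_j\hat v'_l|$. Apply Assumption~\ref{ass}(ii) to each term. Then sum,
using that $\F$ is convex, symmetric and closed.

A trigonometric polynomial $q$ has degree at most $r$ if its frequencies satisfy
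$|j|\leqslant r$. If $a\leqslant1$, then $|j+l|^a\leqslant|j|^a+|l|^a$, and so
\begin{equation}\label{eq:mult}
\|qv\|_H\leqslant e^{2br^a}\|\hat q\|_1\|v\|_H .
\end{equation}

Let $\Phi_y\in H$ represent evaluation at $y$. For a finite subset $Y$ of the
torus, put
\[
s_Y(x)=\max\{h(x):\|h\|_H\leqslant1,\ h|_Y=0\}
=\dist\big(\Phi_x,\operatorname{span}\{\Phi_y:y\in Y\}\big).
\]

\begin{lem}\label{lem:interp}
Let $m\geqslant1$, and let $S$ be a subset of the torus whose points are at
distance at least $1/(2m)$ from each other. Any real values of modulus at most
$1$ on $S$ are interpolated by a real trigonometric polynomial $q$ of degree at
most $Cm$ with $\|\hat q\|_1\leqslant Cm^n$.
\end{lem}
\begin{proof}
For an integer $r\geqslant1$, let
$\varphi(x)=\prod_i\big(\sin(\pi rx_i)/(r\sin\pi x_i)\big)^{2n}$. This
polynomial has degree at most $nr$, and its Fourier coefficients are nonnegative
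with sum $\varphi(0)=1$. Also $0\leqslant\varphi(x)\leqslant(2r|x|)^{-2n}$.

By the separation of $S$, the off-diagonal entries in each row of
$(\varphi(y-y'))_{y,y'\in S}$ sum to at most $C(m/r)^{2n}$. This is at most
$1/2$ when $r$ is a large multiple of $m$. So the values are interpolated by a
combination of the translates $\varphi(\cdot-y)$ with coefficients of modulus at
most $2$. Finally, $\#S\leqslant(2m)^n$.
\end{proof}

If $a\leqslant1$, then \eqref{eq:mult} shows that such a polynomial has norm at
most $e^{Cm^a}$, both as an element of $H$ and as a multiplier on $H$.

\subsection{Objectives with many wells}

Fix an integer $J\geqslant1$ and an even integer $m\geqslant2$. If $a>1$, we
require $m=2$. Put
\[
\beta=\exp\big(-C_0J^{\max(a,1)}m^a\big).
\]
The constant $C_0$ is taken sufficiently large. Until the final choice of
parameters, no other constant depends on it.

Divide the torus into $m^n$ half-open cubes $Q_\zeta$ of side $1/m$, whose
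centers $\zeta$ have coordinates in $(\mathbb{Z}+\frac12)/m$. The centers are
the common zeros of the functions $\cos(\pi mx_i)$.

Take an orthonormal basis of $H$ made of multiples of sines and cosines. Let $G$
be the series in this basis with independent standard normal coefficients. The
$W$-norms of the basis functions are summable. So there is a constant $B_0$ with
\[
\mathbb{P}(\|G\|_W\leqslant B_0)\geqslant0.9 .
\]
Define
\[
u(x)=\cos(\pi mx_1)+\beta^3G(x),\qquad
f_G(x)=\gamma\,\chi(x)\Big(u(x)^2+\sum_{i=2}^n\cos^2(\pi mx_i)\Big),
\]
where $\gamma=e^{-C_1m^a}$. By \eqref{eq:member}, we can fix $C_1$ so that
$f_G\in\frac12\F$ whenever $\|G\|_W\leqslant B_0$.

\begin{lem}\label{lem:wells}
Suppose $\|G\|_W\leqslant B_0$. For each center $\zeta$, there is a point
$z_\zeta$ with $|z_\zeta-\zeta|\leqslant\beta^2/2$ at which $u$ and $f_G$
vanish. In particular $\min_Qf_G=0$. For every $\epsilon>0$, the function $f_G$
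has an $\epsilon$-certificate that consists of at most $Cm^n$ function values.
\end{lem}
\begin{proof}
Move from $\zeta$ by $\pm\beta^2/2$ in the first coordinate. At the two
endpoints, $\cos(\pi mx_1)$ has opposite signs and modulus at least
$m\beta^2>\beta^3B_0$. So $u$ has a zero $z_\zeta$ on this segment, and $f_G$
vanishes there too.

We have $|\sin s-\sin s_0|\geqslant|s-s_0|/2$ for $|s|\leqslant\pi/2$ and
$|s_0|\leqslant0.1$. So, on the closure of $Q_\zeta$, one of the functions
$u,\cos(\pi mx_2),\dots,\cos(\pi mx_n)$ has modulus at least
$(\pi m/2-C\beta^3)|x-z_\zeta|$ at $x$. Hence
\begin{equation}\label{eq:growth}
f_G(x)\geqslant0.9^n\gamma\,|x-z_\zeta|^2
\qquad(x\in\overline{Q_\zeta}).
\end{equation}

Let $c'>0$ be a small constant. By Lemma~\ref{lem:grid}, there is a grid of at
most $Cm^n$ points such that every $h\in2\F$ vanishing on it satisfies
$|h|\leqslant(c'\gamma)^2$ on $Q$. Here we used that $a\leqslant1$ or $m=2$. The
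interpolation inequality
$\|h\|_{C^2(Q)}\leqslant C\|h\|_{C^0(Q)}^{1/2}\|h\|_{C^4(Q)}^{1/2}$ then gives
$\|h\|_{C^2(Q)}\leqslant Cc'\gamma$.

Add to the grid each $z_\zeta$ and its $n$ translates by a small $\eta>0$ along
the coordinate axes. If $h$ vanishes at these points too, then Rolle's theorem
and Taylor's formula give
\[
|h(x)|\leqslant Cc'\gamma\big(\eta+|x-z_\zeta|^2\big)
\qquad(x\in\overline{Q_\zeta}).
\]
By \eqref{eq:growth}, this is at most $\epsilon+f_G(x)$ when $c'$ and $\eta$ are
small enough. Apply this to $h=g-f_G$, where $g\in\F$ agrees with $f_G$ at all
these points. We get $g\geqslant-\epsilon$ on $Q$.
\end{proof}

\subsection{Distant samples leave most wells unresolved}

Let $Y$ be a finite subset of the torus. Call a center $\zeta$ \emph{free} for
$Y$ if $\#(Y\cap Q_\zeta)\leqslant J$ and
\begin{equation}\label{eq:free}
s_{Y'}(x)\geqslant\beta^2\prod_{y\in Y'\cap Q_\zeta}|x-y|^2
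\qquad\text{for all }Y'\subset Y\text{ and }|x-\zeta|\leqslant\beta^2 .
\end{equation}
A center that is free for $Y$ is free for every subset of $Y$. The next lemma
takes the place of bump functions.

\begin{lem}\label{lem:free}
If $\#Y\leqslant Jm^n/8$, then at least $\frac34m^n$ centers are free for $Y$.
\end{lem}
\begin{proof}
Call a cube and its center \emph{heavy} if the cube contains more than $J$
points of $Y$, and \emph{light} otherwise. At most $m^n/8$ cubes are heavy. Let
$\rho(x)=\sum_i\sin^2(\pi x_i)$. This polynomial has degree $1$, and it
satisfies $\|\hat\rho\|_1=n$ and $\rho(x)\geqslant4|x|^2$.

First let $a>1$, so that $m=2$. The function $\prod_{y\in Y'}\rho(\cdot-y)$
vanishes on $Y'$ and has $H$-norm at most $e^{CJ^a}$. If
$|x-\zeta|\leqslant\beta^2$, each factor with $y\notin Q_\zeta$ is at least
$1/16$ at $x$. So every light center is free. From now on let $a\leqslant1$.

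\emph{Step 1: samples in heavy cubes.} Let $Y_1$ be the set of these samples. By
Lemma~\ref{lem:interp}, choose $q$ equal to $1$ at the heavy centers and to $0$
at the light centers. Put
\[
v(x)=q(x)^2+\sum_{i=1}^n\cos^2(\pi mx_i).
\]
Then $v$ vanishes at the light centers. The Lipschitz constant of $q$ is at most
$Cm^{n+1}$, so $q\geqslant1/2$ within distance $cm^{-n-1}$ of a heavy center.
Elsewhere in a heavy cube, one of the cosines has modulus at least $cm^{-n}$.
Thus $v\geqslant cm^{-2n}$ on $Y_1$.

Multiplication by $v$ on $H$ has some norm $\Lambda\leqslant e^{Cm^a}$. Let $T$
be its adjoint divided by $\Lambda$. Then $\|T\|=1$ and
$T\Phi_y=(v(y)/\Lambda)\Phi_y$ for all $y$. So $T$ preserves
$V=\operatorname{span}\{\Phi_y:y\in Y_1\}$. These vectors are linearly
independent, and therefore
\begin{equation}\label{eq:det}
|\det(T|_V)|=\prod_{y\in Y_1}\frac{v(y)}{\Lambda}
\geqslant\exp\big(-Cm^a\cdot Jm^n/8\big).
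\end{equation}

Let $\theta=e^{-C_2Jm^a}$ with a large constant $C_2$. Let $S$ be the set of
light centers with $\dist(\Phi_\zeta,V)\leqslant\theta$, and consider
$\psi=\sum_{\zeta\in S}\xi_\zeta\Phi_\zeta$. Pair $\psi$ with a polynomial from
Lemma~\ref{lem:interp} that takes the values $\operatorname{sign}\xi_\zeta$.
This gives $\|\xi\|_1\leqslant e^{Cm^a}\|\psi\|_H$. If $P$ is the orthogonal
projection onto $V$, it follows that
\[
\|\psi-P\psi\|_H\leqslant\theta'\|\psi\|_H,\qquad
\theta'=\theta e^{Cm^a}\leqslant\tfrac12 .
\]
So the vectors $P\psi$ form a subspace of $V$ of dimension $\#S$. Since
$T\psi=0$, they satisfy $\|TP\psi\|_H\leqslant2\theta'\|P\psi\|_H$. Thus $T|_V$
has $\#S$ singular values at most $2\theta'$, and the others are at most $1$.
Hence $|\det(T|_V)|\leqslant(2\theta')^{\#S}$.

For large $C_2$, comparison with \eqref{eq:det} gives $\#S<m^n/8$. So at least
$\frac34m^n$ light centers satisfy $s_{Y_1}(\zeta)>\theta$. Fix one of them, and
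a unit vector $h_0\in H$ that vanishes on $Y_1$ and has $h_0(\zeta)>\theta$.

\emph{Step 2: samples in the other light cubes.} Color the cubes with $2^n$
colors by the parities of their indices, which is possible because $m$ is even.
Split these samples into at most $2^nJ$ sets, each using cubes of one color and
at most one point per cube. Each set, together with $\zeta$, satisfies the
separation condition of Lemma~\ref{lem:interp}.

For each set, multiply $h_0$ by a polynomial from that lemma that vanishes on
the set and equals $1$ at $\zeta$. After normalization we obtain a unit vector
$h_1$ that vanishes on $Y\setminus Q_\zeta$, with
$h_1(\zeta)\geqslant e^{-CJm^a}\geqslant2\beta$. Since
$\|h_1\|_{C^1}\leqslant C$, we have $h_1(x)\geqslant\beta$ for
$|x-\zeta|\leqslant\beta^2$.

\emph{Step 3: samples in $Q_\zeta$.} Multiply $h_1$ by $\rho(\cdot-y)$ for each
$y\in Y'\cap Q_\zeta$. The product vanishes on $Y'$. By \eqref{eq:mult}, its
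norm is at most $C^J\leqslant1/\beta$. This proves \eqref{eq:free}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Run the algorithm on $f_G$, with $G$ independent of its random choices. At a
query $y$ we reveal $G(y)$, which determines $f_G(y)$. Interrupt the run after
$\lfloor Jm^n/8\rfloor$ evaluations, or earlier if its rule becomes undefined,
which may happen when $f_G\notin\F$. Let $Y$ be the set of queries, reduced
modulo $\mathbb{Z}^n$.

We use the standard fact that adaptive sampling preserves Gaussian conditioning.
Given the random choices and the values observed so far on a set $Y'$, the value
of $G$ at the next query $y$ is normal with standard deviation $s_{Y'}(y)$.

\emph{Few wells are approached quickly.} Put $r_j=\beta^{4^{j+1}}$. Then
\begin{equation}\label{eq:radii}
r_j\leqslant\beta^{16}\prod_{i<j}r_i^2,\qquad
\beta^2\prod_{j=1}^Jr_j^2\geqslant\beta^{4^{J+2}} .
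\end{equation}
For a center $\zeta$, let $y_1,y_2,\dots$ be the points of $Y\cap Q_\zeta$ in
the order in which they are first queried. Say that $\zeta$ is \emph{hit} if
$\|G\|_W\leqslant B_0$, the center $\zeta$ is free for $Y$, and
$|y_j-z_\zeta|\leqslant r_j$ for some $j$.

Suppose this happens, and take the least such $j$, so that $j\leqslant J$. Let
$Y'$ be the set of queries made before $y_j$. Then
\begin{equation}\label{eq:past}
\zeta\text{ is free for }Y',\qquad|y_j-\zeta|\leqslant\beta^2,\qquad
|y_j-y_i|\geqslant r_i/2\quad(i<j).
\end{equation}
Also $|u(y_j)|\leqslant4mr_j$, since $u(z_\zeta)=0$ and $u$ has Lipschitz
constant at most $4m$.

The conditions \eqref{eq:past} are decided before $G(y_j)$ is revealed. When
they hold, \eqref{eq:free} shows that $u(y_j)$ has conditional standard
deviation at least $\beta^5\prod_{i<j}(r_i/2)^2$. A normal variable with
standard deviation $s$ falls in $[-t,t]$ with probability at most $t/s$. So, by
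\eqref{eq:radii},
\[
\mathbb{P}(\zeta\text{ is hit})\leqslant
\sum_{j=1}^J\frac{4mr_j}{\beta^5\prod_{i<j}(r_i/2)^2}
\leqslant J4^Jm\beta^{11}\leqslant0.01 .
\]
By Markov's inequality, fewer than $m^n/2$ centers are hit with probability at
least $0.98$. By Lemma~\ref{lem:free}, with probability at least $0.88$ we have
$\|G\|_W\leqslant B_0$ and some free center $\zeta$ is not hit.

\emph{The algorithm cannot have stopped.} On this event, \eqref{eq:free} and
\eqref{eq:radii} give a unit vector $h\in H$ that vanishes on $Y$ and satisfies
$h(z_\zeta)\geqslant\beta^{4^{J+2}}$. By \eqref{eq:member}, the function
$g=f_G-c\chi h$ lies in $\F$ for a small constant $c$. It agrees with $f_G$ at
every query, so it is nonnegative at every evaluated point. But
$g(z_\zeta)<-\epsilon$, provided that
\begin{equation}\label{eq:J}
C_34^JJ^{\max(a,1)}m^a\leqslant\lambda
\end{equation}
for a suitable constant $C_3$. So a certifying algorithm has not yet stopped.

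By Fubini's theorem, under \eqref{eq:J} there is a fixed $G$ with
$\|G\|_W\leqslant B_0$ such that the algorithm makes more than $Jm^n/8$
evaluations on $f_G$ with probability at least $1/2$.

\emph{Choice of parameters.} For (i), take $m=2$ and the largest $J$ that
satisfies \eqref{eq:J}. Then $J\geqslant c\log\lambda$, and
Lemma~\ref{lem:wells} gives a certificate of constant size. If no $J\geqslant1$
satisfies \eqref{eq:J}, then $\lambda$ is bounded. The claim is then trivial for
any objective from Lemma~\ref{lem:wells}, since at least one evaluation is
needed.

For (ii), let $m$ be the largest even integer not exceeding $c'M^{1/n}$. Take
$c'$ so small that the certificate of Lemma~\ref{lem:wells} has size at most
$M$ and that $4C_3m^a\leqslant M^{a/n}$. Take $M_0$ so large that
$m\geqslant2$. Since $M^{a/n}\leqslant\lambda$, condition \eqref{eq:J} holds for
$J=1$. The largest admissible $J$ satisfies $4^J(J+1)>\lambda M^{-a/n}$. Hence
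$J\geqslant c\log(2+\lambda M^{-a/n})$. Since $m^n\geqslant cM$, this proves
(ii). \qed

\section{Conclusions}
\label{s6}

For the classes of Assumption~\ref{ass} and objectives in $\frac12\F$, the size
of the smallest certificate determines the cost of certified optimization up to
a factor $\mathcal{O}(\log\log(1/\epsilon))$. A contraction method attains this
bound although it samples only in its current set and reuses no samples. On the
cube, for $a\leqslant1$, its cost has the optimal order as a function of both
the certificate size and the accuracy. So in that worst-case sense, neither
keeping old samples nor sampling outside the contraction sets can gain more than
a constant factor.

Several questions remain open. For $a>1$, which includes the Gaussian kernel, we
have shown that the factor $\log\log(1/\epsilon)$ is necessary, but we have not
determined the exact dependence on large $M$. Power-law Fourier tails, which
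\citet{LX} also allow, lie outside our argument by Remark~\ref{rem:power}. We
have assumed a known class and exact values, and our constants grow quickly with
the dimension. Finally, we have counted only evaluations. The arithmetic cost of
maximizing the power function over a contraction set is a separate problem.

\end{document}
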